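# Stability and Locality in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for a Markov network trained on one large example take an inference algorithm as given. Yet inference is hard to approximate, even when the model has a large margin. We ask whether the training example can supply the missing algorithm, and show that it can. Suppose that the observations are weakly dependent and that each one moves the score by at most $\beta$. We prove that the MAP label of a node is then a function of the observations within distance $\lfloor\beta\rfloor$, up to an error proportional to the ramp risk. This radius is optimal. The local rule can be NP-hard to find, but one labeled example lets us evaluate it in linear time on every graph of bounded degree. The same example suffices to learn the weights in polynomial time, with Hamming risk at most a constant times the best ramp risk plus a dimension-free term $O(\ln n/n)$. For Ising observations, inference from one example is tractable below the uniqueness threshold and NP-hard above it.

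**Keywords:** structured prediction, stability, MAP inference, local algorithms, PAC-Bayes

## 1. Introduction

A structured predictor is often trained on a single labeled graph. London, Huang and Getoor (2016) explained why this can work. If one observation has a bounded effect on the loss, and the data are weakly dependent, then the ramp loss on one large example is close to its expectation. A small ramp loss therefore certifies that *maximum a posteriori* (MAP) inference will be accurate on a new example.

The certificate does not say how to compute the prediction, and London et al. assume that an efficient inference routine is available. This is a substantial assumption. On graphs of bounded degree, it is NP-hard to get close to the MAP labeling even if the weights are known and the ramp loss is zero.

We ask what stability, small ramp loss and weak dependence imply about inference itself. The answer is that *the stability constant is a length*. Changing one observation releases a bounded amount of score. A margin makes every changed label cost some of that score, and the changed labels must be connected to the changed observation. The disturbance therefore cannot travel far. Weak dependence turns this fact about small perturbations into one about resampling all distant observations at once.

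Locality alone gives no algorithm, because the rule at a node depends on the whole graph and can encode the solution of a hard problem. The training example provides that solution. To label a node, we copy the nearby test observations into the training example, one at a time, and repair the training labels locally after each step.

The main difficulty is that the margin is never exact. A ramp loss of $\epsilon$ allows about $\epsilon n$ labels to change at no cost, so it gives no useful bound on the effect of one observation. We instead perturb a constant fraction of the observations, chosen far apart, so that they must share this allowance.

### 1.1 Related Work

Bounds that improve with the size of an example were developed by London et al. (2013, 2016) and extended by Boll and Schnörr (2023). Mustafa et al. (2021) treat large label sets and dependent examples, and Keriven and Viegas (2026) treat node prediction on one random graph. These results control estimation error and do not make MAP inference tractable. Ciliberto et al. (2019) assume that each output part depends on a corresponding input part. We derive a property of this kind from the margin.

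Pseudo-likelihood (Besag, 1975), pseudo-max (Sontag et al., 2010) and decomposed learning (Samdani and Roth, 2012) avoid global inference during training. Our training objective is an instance of the last, and these are the closest algorithmic precedents. All three still need global inference at test time. Existing test-time guarantees concern particular potentials, such as stable Potts models (Lang et al., 2021), or particular noise models (Globerson et al., 2015; Bello and Honorio, 2019). We allow arbitrary pairwise potentials and any conditional law of the labels.

Local algorithms have low sensitivity, a fact that is used to prove locality lower bounds (Fleming et al., 2026). Our results give a converse for MAP predictors with a margin. They are related in spirit to Austin's (2016) approximation of Lipschitz maps by juntas, and to the link between chaos and multiple near-optima (Chatterjee, 2014). Borrowed proof techniques are credited where they appear.

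### 1.2 Our Contributions

Our main result is that one labeled example replaces the inference oracle. For weakly dependent observations on any graph of bounded degree, we train in polynomial time and predict in linear time, with Hamming risk

$$O\Big(\inf_h \overline L_{\mathrm r}(h)+\frac{\ln n}{n}\Big),$$

where $\overline L_{\mathrm r}$ is the ramp risk (Theorems 3 and 4). To our knowledge, this is the first polynomial-time guarantee of this kind that covers both training and prediction for arbitrary pairwise potentials.

The result rests on a locality theorem with the optimal radius (Theorem 1). For ferromagnetic Ising observations, we also locate the temperature at which inference from one example becomes intractable (Theorem 5).

The hidden constant is independent of $n$ and of the number of parameters, but on expanding graphs it is at least exponential in $\beta$. The one-example guarantee is therefore informative for nearly separable problems. For independent observations, Theorem 2 gives a linear constant at a larger radius.

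### 1.3 Organization

Section 2 fixes notation. Section 3 derives the deterministic consequences of stability, and Section 4 gives the probabilistic tools. Section 5 contains the main theorems. Section 6 applies them and examines their limits. Section 7 concludes, and the appendices contain the deferred proofs.

## 2. Preliminaries

### 2.1 Notational Conventions

The graph $G=(\mathcal V,\mathcal E)$ has $n$ nodes and degrees at most $\Delta\ge2$. We write $B_r(j)$ for the ball of radius $r$ about $j$, and $b_r\triangleq\max_j|B_r(j)|\le\Delta^{r+1}$. Each node has an observation in a Polish space $\mathcal X$ and a label in a set $\mathcal Y$ of size $q\geq2$. The Hamming distance is $D_{\mathrm H}$.

A rule $F:\mathcal X^n\to\mathcal Y^n$ is *$r$-local* if each $F_j(x)$ depends only on $x_{B_r(j)}$. Different nodes may use different functions.

### 2.2 Structured Prediction

A model assigns the score

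$$h(x,y)\triangleq\sum_c\theta_c(x_c,y_c),$$

where the cliques $c$ are the nodes and edges of $G$. The MAP labeling $h(x)$ is the lexicographically first maximizer, and $h_j(x)$ is its label at $j$. The *deficit* of a labeling $u$ is $g(x,u)\triangleq h(x,h(x))-h(x,u)$. In this notation, the structured ramp loss is

$$L_{\mathrm r}(h,x,y)\triangleq\frac1n\max_u\big[D_{\mathrm H}(y,u)-g(x,u)\big].$$

It lies between $D_{\mathrm H}(y,h(x))/n$ and $1$. It is also at most the hinge and soft-max losses, so either may replace it in our upper bounds.

Define the *slack* $S(x)\triangleq nL_{\mathrm r}(h,x,h(x))$. For all $u$ and $y$,

$$D_{\mathrm H}(h(x),u)\le g(x,u)+S(x),\tag{1}$$

$$S(x)\le nL_{\mathrm r}(h,x,y)+D_{\mathrm H}(y,h(x))\le2nL_{\mathrm r}(h,x,y).\tag{2}$$

### 2.3 Learning and Generalization

The training example $(X',Y')$ and the test example $(X,Y)$ are independent draws from one distribution. As in London et al. (2016), they share the graph $G$. We write

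$$\overline L_{\mathrm r}(h)\triangleq\mathbb E\,L_{\mathrm r}(h,X,Y),\qquad\overline L_{\mathrm H}(F)\triangleq\tfrac1n\mathbb E\,D_{\mathrm H}(F(X),Y).$$

The *risk* of an algorithm that outputs $\hat Y$ is $\mathbb E\,D_{\mathrm H}(\hat Y,Y)/n$, with the expectation over both examples.

A linear model $h_w$ has potentials $\theta_c=w\cdot f_c(x_c,y_c)$, for known features $f_c$ in the Euclidean unit ball of $\mathbb R^d$. This includes templated networks.

## 3. Stability

**Definition 1.** A model $h$ is *$\beta$-stable* if $|h(x,u)-h(x',u)|\le\beta D_{\mathrm H}(x,x')$ for all $x,x',u$.

This is the uniform stability of London et al. (2016), applied to the score. It places no restriction on potentials that involve only labels. A linear model with $\|w\|_2\le W$ is always $2(\Delta+1)W$-stable.

Our first lemma exchanges two labelings on clusters of disagreement, a device familiar from van den Berg (1993).

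**Lemma 1.** *Let $h$ be $\beta$-stable. Let $U$ be a union of connected components of $\{i:y_i\ne y'_i\}$, and let $u,u'$ be obtained from $y,y'$ by exchanging their labels on $U$. Then, for all $x,x'$,*

$$[h(x,y)-h(x,u)]+[h(x',y')-h(x',u')]\le2\beta\,\big|\{i:x_i\ne x'_i,\ \operatorname{dist}(i,U)\le1\}\big|.$$

**Proof** If a clique meets $U$, then $(u_c,u'_c)=(y'_c,y_c)$. Otherwise $(u_c,u'_c)=(y_c,y'_c)$. Hence, for every input $z$,

$$\phi(z)\triangleq h(z,y)-h(z,u)=h(z,u')-h(z,y').$$

The left side of the claim is $\phi(x)-\phi(x')$. The function $\phi$ depends only on observations within distance 1 of $U$, and each of these changes it by at most $2\beta$. ∎

**Lemma 2.** *Let $h$ be $\beta$-stable, let $r\ge\lfloor\beta\rfloor$ be an integer, and put $\tau\triangleq1-\beta/(r+1)>0$. Suppose that $x$ and $x'$ agree outside a set $I$ whose pairwise distances exceed $2r+2$. Then*

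$$\big|\{j:B_r(j)\cap I=\emptyset,\ h_j(x)\ne h_j(x')\}\big|\le\frac{S(x)+S(x')}{2\tau}.$$

**Proof** Take $y=h(x)$ and $y'=h(x')$. Let $U$ be the union of the components of disagreement that contain a node at distance greater than $r$ from $I$. It suffices to bound $|U|$.

Let $I'$ consist of the nodes of $I$ within distance 1 of $U$. For $i\in I'$, some component of $U$ reaches from distance at most 1 to distance at least $r+1$ from $i$. It therefore has at least $r+1$ nodes in $B_{r+1}(i)$. These balls are disjoint, so $|I'|\le|U|/(r+1)$. Equation 1 and Lemma 1 now give

$$2|U|\le g(x,u)+g(x',u')+S(x)+S(x')\le\frac{2\beta|U|}{r+1}+S(x)+S(x').\qquad∎$$

## 4. Statistical Tools

### 4.1 Quantifying Dependence

We constrain only the observations. The law of $Y$ given $X$ is arbitrary.

**Definition 2.** For $J\ge0$ and $\Lambda\ge1$, the observations are *$(J,\Lambda)$-regular* if the following hold.

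1. With respect to some product probability measure $\nu$, the density of $X$ is proportional to $\exp\sum_{\{i,j\}\in\mathcal E}\psi_{ij}(x_i,x_j)$, where $|\psi_{ij}|\le J$.
2. For every $B\subseteq\mathcal V$ and every bounded measurable $\varphi=\varphi(X)$,

$$\mathbb E\operatorname{Var}(\varphi\mid X_B)\le\Lambda\sum_{i\notin B}\mathbb E\operatorname{Var}(\varphi\mid X_{\mathcal V\setminus\{i\}}).\tag{3}$$

Equation 3 holds whenever the continuous-time Gibbs sampler has spectral gap at least $1/\Lambda$ under every conditioning. Three cases are standard.

- Independent observations are $(0,1)$-regular, by the Efron–Stein inequality.
- If the total Dobrushin influence on each node is at most $\alpha<1$, then Equation 3 holds with $\Lambda=1/(1-\alpha)$ (Wu, 2006). In particular, the mixing hypothesis in Proposition 2 of London et al. (2016), imposed on $X$, gives $\Lambda=1+\Delta/\epsilon$.
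- Consider a ferromagnetic Ising model with couplings at most $J$, degrees at most $\Delta_0$ and arbitrary external fields. If $(\Delta_0-1)\tanh J<1$, its spectral gap is bounded below in terms of $\Delta_0$ and $J$ alone (Mossel and Sly, 2013, Theorem 1). Conditioning only deletes nodes and changes fields, so Equation 3 follows.

### 4.2 A Variance Inequality for Sparse Resampling

Equation 3 resamples single nodes, whereas Lemma 2 is useful for large, well-separated sets. The following inequality connects the two.

**Proposition 1.** *Let $X$ be $(J,\Lambda)$-regular and let $r\ge0$. There is a random set $I$, independent of $X$, whose pairwise distances exceed $2r+2$, such that for every node $j$ and bounded $\varphi$,*

$$\mathbb E\operatorname{Var}(\varphi\mid X_{B_r(j)})\le C_r\;\mathbb E_I\Big[\mathbb 1\{I\cap B_r(j)=\emptyset\}\;\mathbb E\operatorname{Var}(\varphi\mid X_{\mathcal V\setminus I})\Big],$$

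*where $C_r\triangleq22(\Delta+1)(1+\Lambda\Delta^2)\,b_{2r+2}$.*

The proof is in Appendix A. It matters that the same $I$ serves every $j$.

### 4.3 Hybrid Inputs

A *hybrid* takes a fixed set of coordinates from $X$ and the rest from $X'$. Both $X$ and $X'$ are hybrids.

**Lemma 3.** *Let the observations be $(J,\Lambda)$-regular, and condition on both $X$ and $X'$ outside a set $B$. The restriction of any hybrid to $B$ then has density between $e^{-2J\Delta|B|}$ and $e^{2J\Delta|B|}$ with respect to $\nu_B$.*

**Proof** At most $\Delta|A|$ edges meet a set $A$. The density of $X_A$ given all other coordinates thus lies between $e^{-2J\Delta|A|}$ and $e^{2J\Delta|A|}$. Averaging over some of the conditioning preserves these bounds. Multiply the bounds for the two independent parts of the hybrid. ∎

## 5. Locality and Risk Bounds

We first show that MAP inference is close to a local rule. We then evaluate that rule using one example, and finally learn the weights from the same example. Throughout, the observations are $(J,\Lambda)$-regular. The algorithms do not need to know their distribution.

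### 5.1 Locality Bounds

**Theorem 1.** *Let $h$ be $\beta$-stable, and let $r\ge\lfloor\beta\rfloor$ be an integer. There is an $r$-local rule $F$ such that both $\overline L_{\mathrm H}(F)$ and $\frac1n\mathbb E\,D_{\mathrm H}(F(X),h(X))$ are at most $K_r\overline L_{\mathrm r}(h)$, where*

$$K_r\triangleq\frac{45(\Delta+1)(1+\Lambda\Delta^2)\,b_{2r+2}}{1-\beta/(r+1)}.$$

Neither the radius nor the constant depends on the number of labels or on the strength of the interactions between them. Also, an $r$-local rule satisfies $D_{\mathrm H}(F(x),F(x'))\le b_rD_{\mathrm H}(x,x')$. A stable model with small ramp risk is therefore close to a *collectively* stable predictor, in the sense of London et al. (2013).

**Proof** Let $F_j(x)$ be the most likely value of $h_j(X)$ given $X_{B_r(j)}=x_{B_r(j)}$. Every probability vector $p$ satisfies $1-\max_ap_a\le\sum_ap_a(1-p_a)$. Hence

$$\Pr\{F_j(X)\ne h_j(X)\}\le\sum_{a\in\mathcal Y}\mathbb E\operatorname{Var}\big(\mathbb 1\{h_j(X)=a\}\mid X_{B_r(j)}\big).$$

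Draw $I$ as in Proposition 1, and obtain $\tilde X$ by resampling $X_I$ conditionally on the other coordinates. Then $\tilde X$ has the law of $X$. For fixed $I$,

$$\sum_a\mathbb E\operatorname{Var}\big(\mathbb 1\{h_j(X)=a\}\mid X_{\mathcal V\setminus I}\big)=\Pr\{h_j(X)\ne h_j(\tilde X)\mid I\}.$$

Apply Proposition 1, sum over $j$, and use Lemma 2 and Equation 2:

$$\mathbb E\,D_{\mathrm H}(F(X),h(X))\le C_r\,\frac{\mathbb E\,S(X)}{\tau}\le\frac{2C_r}{\tau}\,n\overline L_{\mathrm r}(h).$$

The Hamming risk of $h$ is at most $\overline L_{\mathrm r}(h)$, and $2C_r/\tau+1\le K_r$. ∎

For independent observations, a larger radius removes the dependence on ball sizes. Let $\Theta\triangleq\max_k\sum_{j:\{j,k\}\in\mathcal E}(\sup\theta_{jk}-\inf\theta_{jk})$.

**Theorem 2.** *Let the observations be independent, and let $h$ be $\beta$-stable with bounded potentials. For every integer $R\ge1$, some $R$-local rule $F$ satisfies*

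$$\overline L_{\mathrm H}(F)\le(1+4\Theta)\,\overline L_{\mathrm r}(h)+\frac{2\Theta\beta}{R}.$$

The proof is in Appendix B.1. When $\mathcal X$ is finite, one can fit a lookup table at each node from $m$ examples. By the usual bound for finite classes, this matches Theorem 2 up to $O\big(\sqrt{|\mathcal X|^{b_R}\ln q/m}\big)$, whatever the size of the graph.

### 5.2 Inference from One Example

For the rest of Section 5, set

$$r\triangleq\lfloor2\beta\rfloor,\qquad b\triangleq b_{2r+1},\qquad\kappa\triangleq e^{2J\Delta b},\qquad K\triangleq K_r,\qquad M\triangleq(\Delta+1)^{2r}q^{r+1}.$$

A *move at $i$* assigns arbitrary labels to a connected set of at most $r+1$ nodes that contains $i$. Let $\mathcal N_i(y)$ be the set of labelings reachable from $y$ by one such move, including $y$ itself. Let $\mathcal N_i^2(y)$ be the set reachable by two.

Moves are reversible and alter only $B_r(i)$. Each admissible set is traced by a walk of $2r$ steps from $i$, with pauses allowed, so $|\mathcal N_i(y)|\le M$.

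**Transplant algorithm.** The inputs are a model $\hat h$, the training example $(X',Y')$ and the test input $X$. For each node $j$ separately:

1. Start from $(z,s)=(X',Y')$.
2. For each $i\in B_r(j)$ in a fixed order, set $z_i\leftarrow X_i$, and then set $s\leftarrow\arg\max_{u\in\mathcal N_i(s)}\hat h(z,u)$.
3. Output $\hat Y_j=s_j$ and undo the changes.

Only score differences are needed, so the algorithm evaluates $n(\Delta q)^{O(\beta+1)}$ potentials.

**Theorem 3.** *If $h$ is $\beta$-stable, the transplant algorithm with $\hat h=h$ has risk at most $10\kappa^2b^2K\,\overline L_{\mathrm r}(h)$.*

In particular, when the ramp risk is zero, the algorithm almost surely recovers every test label. In general, the training labels need not be a MAP labeling, and their errors may depend on the observations in any way.

For the proof, let $F$ be the rule from Theorem 1. Call node $i$ *firm at $x$* if

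$$h(x,F(x))-h(x,u)\ge\tfrac12D_{\mathrm H}(F(x),u)$$

for every $u$ that agrees with $F(x)$ outside $B_r(i)$. For any model $\hat h$, define the local margin

$$\gamma_i(\hat h,x)\triangleq\min\big\{\hat h(x,F(x))-\hat h(x,u):u\in\mathcal N_i^2(F(x)),\ u\ne F(x)\big\}.$$

Firmness and $\gamma_i$ depend on $x$ only through $B_{2r+1}(i)$. Let $N_0$ count the nodes $i$ for which either $i$ is not firm at $X'$, or $Y'$ differs from $F(X')$ somewhere on $B_{2r+1}(i)$.

**Lemma 4.** *(a) If $x$ and $x'$ differ only at $i$, and $i$ is firm at both, then $F(x')\in\mathcal N_i(F(x))$. (b) $\mathbb E N_0\le3bKn\overline L_{\mathrm r}(h)$.*

**Proof** (a) By locality, $F(x)$ and $F(x')$ differ on a set $D\subseteq B_r(i)$. Let $U$ be any union of components of $D$. Firmness makes the left side of Lemma 1 at least $|U|$. Taking $U$ to be one component shows that every component is within distance 1 of $i$, so $D\cup\{i\}$ is connected. Taking $U=D$ gives $|D|\le\lfloor2\beta\rfloor=r$.

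(b) Fix $x$. At most $b\,D_{\mathrm H}(F(x),h(x))$ nodes $i$ have $F(x)\ne h(x)$ somewhere on $B_{r+1}(i)$. Let $A$ be the set of all other nodes that are not firm. For each $i\in A$, one can change $t_i\ge1$ labels of $h(x)$ inside $B_r(i)$ with deficit less than $t_i/2$.

Choose a maximal $A'\subseteq A$ with pairwise distances greater than $2r+1$. Then $|A|\le b|A'|$. No clique meets two of the balls $B_r(i)$ with $i\in A'$, so the deficits add when these changes are made together. Equation 1 gives $S(x)\ge|A'|/2$.

By Theorem 1 and Equation 2, the expected number of nodes that are not firm is at most $(bK+4b)n\overline L_{\mathrm r}(h)$. Disagreements between $Y'$ and $F(X')$ contribute at most $bKn\overline L_{\mathrm r}(h)$ more. Since $K\geq4$, the claim follows. ∎

**Proof (Theorem 3)** For later use, we allow any $\hat h$, possibly depending on the training example. In the run for node $j$, let $X^{j,i}$ be the hybrid held in $z$ just after coordinate $i$ is replaced. We claim that $\hat Y_j=F_j(X)$ whenever the following hold:

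1. $Y'=F(X')$ on $B_{2r+1}(j)$.
2. Each $i\in B_r(j)$ is firm both just before and just after its replacement.
3. $\gamma_i(\hat h,X^{j,i})>0$ for each $i\in B_r(j)$.

We show by induction that $s=F(z)$ on $B_{2r+1}(j)$. Condition 1 starts the induction. Suppose that a step changes the input from $z^-$ to $z$ at node $i$. The comparison between moves reads labels only in $B_{r+1}(i)\subseteq B_{2r+1}(j)$, so we may treat the current labeling as $F(z^-)$. By condition 2 and Lemma 4(a), $F(z)$ is a candidate. Every other candidate lies in $\mathcal N_i^2(F(z))$, and by condition 3 it scores strictly less. This completes the induction. At the end, $z=X$ on $B_r(j)$, which proves the claim.

By Lemma 3, the probability that $i$ is not firm at a given hybrid is at most $\kappa^2$ times that probability at $X'$. Each $i$ lies in at most $b$ of the balls $B_r(j)$. The expected number of nodes $j$ that fail condition 1 or 2 is therefore at most

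$$(1+2\kappa^2b)\,\mathbb EN_0\le9\kappa^2b^2Kn\overline L_{\mathrm r}(h).$$

Let $N_1$ count the pairs $(j,i)$ with $i\in B_r(j)$ such that $i$ is firm at $X^{j,i}$ but $\gamma_i(\hat h,X^{j,i})\le0$. Adding the risk of $F$, we obtain

$$\tfrac1n\mathbb E\,D_{\mathrm H}(\hat Y,Y)\le10\kappa^2b^2K\,\overline L_{\mathrm r}(h)+\tfrac1n\mathbb EN_1.\tag{4}$$

If $\hat h=h$, firmness implies $\gamma_i\ge1/2$, so $N_1=0$. ∎

### 5.3 Learning from One Example

Suppose now that the weights are unknown. Given $W\ge1$, let $\hat w$ minimize

$$\sum_{i\in\mathcal V}\ \max_{u\in\mathcal N_i^2(Y')\setminus\{Y'\}}\Big(\tfrac12-h_w(X',Y')+h_w(X',u)\Big)_+\tag{5}$$

over $\|w\|_2\le W$, to within an additive error of 1.

Two moves at $i$ change at most $2r+1$ labels. Each score difference in Equation 5 therefore has the form $w\cdot v$ with $\|v\|_2\le\lambda\triangleq2(\Delta+1)(2r+1)$. The objective is convex and $n\lambda$-Lipschitz, and it involves at most $nM^2$ such vectors. Projected subgradient descent finds $\hat w$ in $O((nW\lambda)^2)$ iterations.

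**Theorem 4.** *For every $\beta$-stable linear model $h=h_{w^\star}$ with $\|w^\star\|_2\le W$, the transplant algorithm with $\hat h=h_{\hat w}$ has risk at most*

$$110\,\kappa^2b^2KW\lambda\;\overline L_{\mathrm r}(h)+650\,\kappa^2b\,b_{4r+2}W^2\lambda^2\;\frac{\ln(4nM^2)}{n}.$$

The proof is in Appendix B.2. The bound does not involve $d$. The learned model is only asked to rank nearby labelings correctly, and we make no claim about its global maximizer, which the algorithm never uses.

## 6. Example Applications

### 6.1 Max-Margin Networks with Independent Observations

**Example 1.** Consider the templated networks of London et al. (2016), with node features $x_i\otimes y_i$, edge features $y_i\otimes y_j$, $\|x_i\|_2\le1$ and $\|w\|_2\le W$. These are $2W$-stable. For independent observations, Theorem 4 gives risk at most

$$\Delta^{O(W)}\Big(\inf_{\|w\|_2\le W}\overline L_{\mathrm r}(h_w)+\frac{\ln(nq)}{n}\Big).$$

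Prediction evaluates $n(\Delta q)^{O(W)}$ potentials. With observations in the edge features, $W$ becomes $\Delta W$ in both exponents.

For separable data and fixed $W$ and $\Delta$, the bounds of London et al. give $\tilde O(\sqrt{d/n})$ using an inference oracle. Example 1 gives $O(\ln(nq)/n)$ without one. When the ramp risk is not small, their bounds are preferable, since they do not multiply the loss by a constant.

### 6.2 Ising Observations

Call a family of observation distributions *tractable from one example* if the following holds. For all constants $\Delta,q,W$ and $\epsilon>0$, there are an $\eta>0$ and a randomized polynomial-time algorithm whose risk is at most $\epsilon$ whenever $n$ is large, $|\theta_c|\le W$ and $\overline L_{\mathrm r}(h)\le\eta$. The algorithm receives $G$, $h$, one labeled example and the test input.

**Theorem 5.** *Fix $\Delta_0\ge3$ and $J>0$. Consider observations $X\in\{\pm1\}^n$ with probability proportional to $\exp\big(J\sum_{\{i,j\}\in\mathcal E_0}x_ix_j\big)$, where $(\mathcal V,\mathcal E_0)$ is any subgraph of $G$ with degrees at most $\Delta_0$.*

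*(a) If $(\Delta_0-1)\tanh J<1$, this family is tractable from one example.*

*(b) If $(\Delta_0-1)\tanh J>1$, it is not, unless $\mathrm{NP}=\mathrm{RP}$.*

Part (a) is Theorem 3 combined with the spectral gap quoted in Section 4.1. Part (b) is proved in Appendix C.1. That appendix also shows that the example is indispensable: without it, the problem is hard even for constant observations.

The threshold is the uniqueness threshold on the $\Delta_0$-regular tree. It concerns the law of the observations only. On both sides of it, the model for the labels may be highly frustrated.

### 6.3 Limits of Locality

The following examples, verified in Appendix C.2, show what cannot be improved in Theorem 1.

**Example 2 (the radius).** For every integer $\beta\ge1$, there is a $\beta$-stable model with independent observations and zero ramp risk for which every $(\beta-1)$-local rule has risk at least $1/(2\beta+2)$.

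**Example 3 (the constant).** For every large integer $\beta$, there is a $\beta$-stable model with independent observations and $\Delta=3$ for which every $\beta$-local rule has risk $\Omega(2^{\beta/4})\,\overline L_{\mathrm r}(h)$.

**Example 4 (the dependence condition).** There are $12$-stable models on $6$-regular graphs, with zero ramp risk, whose dependency matrix in the sense of London et al. (2016) satisfies $\|\boldsymbol\Gamma^{\boldsymbol\pi}\|_\infty\le37$. Yet for each fixed $R$ and all large graphs in the family, every $R$-local rule has risk $2/3$. Thus weak dependence of the pairs $(X_i,Y_i)$, which suffices for generalization, does not suffice for locality.

## 7. Discussion

With regular observations and small ramp risk, the computational difficulty of MAP inference does not depend on the input. It lies in a fixed collection of local rules, and one labeled example gives access to all but a small fraction of them. The example thus serves two purposes: it estimates the weights, and it is a solved instance from which other instances can be reached. Keeping the weights and discarding the training labels can turn a linear-time prediction problem into an NP-hard one.

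Three questions remain open. First, we do not know whether an efficient one-example algorithm can achieve a constant as small as that of Theorem 2. Example 3 does not exclude this, because it uses many labels and strong interactions. Second, we do not know whether the factor $1+4\Theta$ in Theorem 2 can be replaced by one that tends to 1 as the radius grows. Third, Theorem 5 does not cover the critical temperature.

## Appendix A. Proofs from Section 4

We prove Proposition 1. Write $B=B_r(j)$, and let $P_A\varphi\triangleq\mathbb E[\varphi\mid X_{\mathcal V\setminus A}]$, an orthogonal projection in $L^2$. By the Markov property, $P_i$ and $P_k$ commute when $i$ and $k$ are not adjacent, and $P_A=\prod_{i\in A}P_i$ when $A$ is an independent set. Partition $\mathcal V$ into independent sets $\mathcal V_1,\dots,\mathcal V_{\Delta+1}$.

*Step 1: one sweep removes a fixed fraction of the variance.* This is the detectability lemma of Aharonov et al. (2009), with the proof of Anshu et al. (2016). List the nodes outside $B$ as $i_1,\dots,i_N$, one class after another. Put

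$$\varphi_0=\varphi-\mathbb E[\varphi\mid X_B],\qquad\varphi_l=P_{i_l}\varphi_{l-1},\qquad\delta_l=\|\varphi_{l-1}-\varphi_l\|.$$

By orthogonality, $\Sigma\triangleq\sum_l\delta_l^2=\|\varphi_0\|^2-\|\varphi_N\|^2$.

The quantity $\|(1-P_{i_k})\varphi_l\|$ vanishes at $l=k$. At a later step $l$, it cannot increase unless $i_l$ is adjacent to $i_k$, and then it increases by at most $\delta_l$. Cauchy–Schwarz gives $\sum_k\|(1-P_{i_k})\varphi_N\|^2\le\Delta^2\Sigma$. Since $\mathbb E[\varphi_N\mid X_B]=0$, Equation 3 yields $\|\varphi_N\|^2\le\Lambda\Delta^2\Sigma$. Therefore

$$\mathbb E\operatorname{Var}(\varphi\mid X_B)=\|\varphi_0\|^2\le(1+\Lambda\Delta^2)\Sigma.\tag{6}$$

*Step 2: from a sweep to its classes.* This is the union bound for projections of Gao (2015). Let $Q_t=1-P_{\mathcal V_t\setminus B}$, and let $e_t$ be the function subtracted while class $t$ is swept. Then $Q_te_t=e_t$, $\sum_te_t=\varphi_0-\varphi_N$ and $\sum_t\|e_t\|^2=\Sigma$. Also $Q_t\varphi_0=Q_t\varphi$. Hence

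$$\Sigma\le2\langle\varphi_0,\varphi_0-\varphi_N\rangle=2\sum_t\langle Q_t\varphi,e_t\rangle\le2\Big(\sum_t\|Q_t\varphi\|^2\Big)^{1/2}\Sigma^{1/2},$$

and so

$$\Sigma\le4\sum_t\|Q_t\varphi\|^2.\tag{7}$$

*Step 3: thinning a class.* Choose $t$ uniformly, and mark each node of $\mathcal V_t$ independently with probability $p=1/(2b_{2r+2})$. Let $I$ consist of the marked nodes that have no other mark within distance $2r+2$. This construction does not involve $j$.

A node $i\in\mathcal V_t\setminus B$ is the only marked node in $B_{2r+2}(i)\cup B$ with probability at least $p(1-p)^{1/p-1}\ge p/e$. In that event, $i\in I$ and $I\cap B=\emptyset$.

The projections $P_i$ for $i\in\mathcal V_t$ commute. They give an orthogonal decomposition

$$\varphi=\sum_{T\subseteq\mathcal V_t}\varphi^T,\qquad\varphi^T=\prod_{i\in T}(1-P_i)\prod_{i\in\mathcal V_t\setminus T}P_i\,\varphi,$$

and $\|(1-P_A)\varphi\|^2=\sum_{T\cap A\ne\emptyset}\|\varphi^T\|^2$ for $A\subseteq\mathcal V_t$. For each $T$ that meets $\mathcal V_t\setminus B$, apply the preceding probability bound to one node of $T\setminus B$. This gives

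$$\mathbb E_I\big[\mathbb 1\{I\cap B=\emptyset\}\,\|(1-P_I)\varphi\|^2\big]\ge\frac{p}{e(\Delta+1)}\sum_t\|Q_t\varphi\|^2.$$

Combine this with Equations 6 and 7, and use $8e<22$. ∎

## Appendix B. Proofs from Section 5

### B.1 Proof of Theorem 2

Draw $\rho$ uniformly from $\{1,\dots,R\}$. Let $X^j$ equal $X$ on $B_\rho(j)$ and $X'$ elsewhere, and put $u_j=h_j(X^j)$. For fixed $(X',\rho)$, the labeling $u$ is an $R$-local function of $X$.

Each $X^j$ has the law of $X$ and agrees with $X$ on $B_1(j)$. Node potentials therefore have the same mean under $u$ as under $h(X)$. The same would hold for an edge $\{j,k\}$ if $u_k$ were replaced by $h_k(X^j)$. Orienting the edges arbitrarily, we get

$$\mathbb E\,g(X,u)\le\sum_{(j,k)}(\sup\theta_{jk}-\inf\theta_{jk})\Pr\{h_k(X^j)\ne h_k(X^k)\}.\tag{8}$$

Given $\rho$, the inputs $X^j$ and $X^k$ differ by an independent resampling of $A_\rho=B_\rho(j)\triangle B_\rho(k)$. Since $j$ and $k$ are adjacent, the sets $A_1,\dots,A_R$ are disjoint.

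By independence, the decomposition in Appendix A applies with all of $\mathcal V$ in place of $\mathcal V_t$. Let $a_T$ be the squared norm of the $T$-component of $\mathbb 1\{h_k(X)=a\}$, summed over labels $a$. Resampling a set $A$ changes $h_k$ with probability $\sum_{T\cap A\ne\emptyset}a_T$. Let $\tilde X$ resample each coordinate of $X$ independently with probability $1/R$. Then

$$\begin{aligned}\Pr\{h_k(X^j)\ne h_k(X^k)\}&\le\sum_Ta_T\min\{1,|T|/R\}\\&\le2\sum_Ta_T\big(1-(1-1/R)^{|T|}\big)=2\Pr\{h_k(X)\ne h_k(\tilde X)\}.\end{aligned}$$

Equation 1 and Lemma 1, with $U$ the whole set of disagreement, give

$$D_{\mathrm H}(h(X),h(\tilde X))\le\beta D_{\mathrm H}(X,\tilde X)+\tfrac12\big(S(X)+S(\tilde X)\big).$$

By Equation 2, the right side has mean at most $n(\beta/R+2\overline L_{\mathrm r}(h))$. Equation 8 therefore yields $\mathbb E\,g(X,u)\le2\Theta n(\beta/R+2\overline L_{\mathrm r}(h))$.

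Finally, $D_{\mathrm H}(Y,u)\le nL_{\mathrm r}(h,X,Y)+g(X,u)$. The claimed bound holds on average over $(X',\rho)$, and hence for some fixed value. ∎

### B.2 Proof of Theorem 4

Define $F$, $\gamma_i$, $N_0$ and $N_1$ from the comparator $h$, as in Section 5.2. By Equation 4, it remains to bound $\mathbb EN_1$. The hybrids share coordinates with the training input, so they are not independent of $\hat w$. We compare both with the product measure $\nu$, using Gaussian margin perturbations (Langford and Shawe-Taylor, 2002) and a coloring argument (Janson, 2004).

*Step 1: training margins.* If $i$ is not counted by $N_0$, its term in Equation 5 equals $(\frac12-\gamma_i(h_w,X'))_+$, and this vanishes at $w^\star$. Every term is at most $W\lambda+\frac12$. The objective at $\hat w$ is thus at most $(W\lambda+\frac12)N_0+1$, and

$$\big|\{i:\gamma_i(h_{\hat w},X')\le\tfrac14\}\big|\le(4W\lambda+3)N_0+4.\tag{9}$$

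*Step 2: moment-generating functions.* For fixed $w$, let $A_i=\{x:\gamma_i(h_w,x)\le1/8\}$, and define

$$p(w)=\sum_i\nu(A_i),\qquad\hat N(w)=\sum_i\mathbb 1\{X'\in A_i\},\qquad\tilde N(w)=\sum_j\sum_{i\in B_r(j)}\mathbb 1\{X^{j,i}\in A_i\}.$$

Greedy coloring splits $\mathcal V$ into $\chi=b_{4r+2}$ classes, within each of which the balls $B_{2r+1}(i)$ are disjoint. Each $i$ occurs in at most $b$ pairs $(j,i)$, so the pairs split into $\chi b$ classes with the same property.

By Lemma 3, an indicator $\xi$ of $A_i$ has conditional mean between $\nu(A_i)/\kappa$ and $\kappa\nu(A_i)$, given the other indicators in its class. The conditional means of $e^{-\xi}$ and $e^{\xi}$ are therefore at most $e^{-\nu(A_i)/(2\kappa)}$ and $e^{2\kappa\nu(A_i)}$, respectively. Multiplying within classes and using Hölder's inequality across them gives

$$\mathbb E\exp\Big(\frac{p(w)}{2\kappa\chi}-\frac{\hat N(w)}{\chi}\Big)\le1,\qquad\mathbb E\exp\Big(\frac{\tilde N(w)}{\chi b}-\frac{2\kappa\,p(w)}{\chi}\Big)\le1.\tag{10}$$

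*Step 3: change of measure.* Let the prior $\mathbb P$ and posterior $\mathbb Q$ be isotropic Gaussians centered at $0$ and $\hat w$, with variance given by $\sigma^{-2}=128\lambda^2\ln(4nM^2)$. Then

$$D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)\le D_0\triangleq64W^2\lambda^2\ln(4nM^2).$$

By the Donsker–Varadhan and Jensen inequalities, each exponent in Equation 10 has mean at most $D_0$ when averaged over the data and over $w\sim\mathbb Q$. Multiply the first of these bounds by $4\kappa^2$ and add the second. The terms in $p(w)$ cancel, leaving

$$\mathbb E\,\mathbb E_{\mathbb Q}\tilde N\le4\kappa^2b\;\mathbb E\,\mathbb E_{\mathbb Q}\hat N+5\kappa^2b\chi D_0.\tag{11}$$

*Step 4: derandomization.* For fixed $i$ and $x$, the margin $\gamma_i(h_w,x)$ is a minimum of at most $M^2$ linear functions of $w$, each of norm at most $\lambda$. A Gaussian tail bound gives

$$\mathbb Q\big\{|\gamma_i(h_w,x)-\gamma_i(h_{\hat w},x)|>\tfrac18\big\}\le2M^2e^{-1/(128\sigma^2\lambda^2)}=\frac1{2n}.$$

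Hence $N_1\le2\,\mathbb E_{\mathbb Q}\tilde N$. With Equation 9, it also gives $\mathbb E_{\mathbb Q}\hat N\le(4W\lambda+3)N_0+5$. Equation 11 and Lemma 4(b) now yield

$$\mathbb EN_1\le24\kappa^2b^2K(4W\lambda+3)\,n\overline L_{\mathrm r}(h)+40\kappa^2b+10\kappa^2b\chi D_0.$$

Substitute this into Equation 4 and use $W\lambda\ge6$. ∎

## Appendix C. Proofs from Section 6

### C.1 Proof of Theorem 5(b)

We use two published results. The first was stated as Hypothesis 1 by Friggstad et al. (2019) and established by Paradise (2020).

**Fact 1.** *There are constants $k,\alpha>0$ and a randomized polynomial-time reduction from SAT to CNF formulas, with at most $k$ literals per clause and $k$ occurrences per variable, that has the following properties. If the input is unsatisfiable, every assignment violates at least an $\alpha$ fraction of the clauses. If it is satisfiable, then with inverse-polynomial probability the formula is* rigid: *it has a unique satisfying assignment, and changing any $\delta$ fraction of its variables violates at least an $\alpha\delta$ fraction of the clauses.*

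The second combines the expansion of random regular graphs (Bollobás, 1988), Theorems 2.4 and 2.5 of Montanari et al. (2012), and the sampler of Randall and Wilson (1999).

**Fact 2.** *Suppose that $(\Delta_0-1)\tanh J>1$. There are $c_0,\mu>0$ such that, with probability $1-o(1)$, a random $\Delta_0$-regular graph $G_0$ has edge expansion at least $c_0$, and its Ising measure satisfies $\Pr\{|\sum_iX_i|\ge\mu n\}=1-o(1)$. This measure can be sampled in polynomial time to within any fixed total variation error.*

*The constraints.* Take an even number of disjoint copies of the formula, enough to make it large. This preserves the properties in Fact 1. Create a node for each variable and each clause. Let $G$ be the union of the incidence graph and a random $G_0$ on the same nodes, and let $X$ follow the Ising measure on $G_0$.

A label is either *off* or an *active* string in $\{0,1\}^k$. We impose three kinds of constraint.

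- A variable node holds a constant string.
- A clause node holds a satisfying assignment to its variables, padded with zeros.
- On an incidence edge, the clause's bit for the variable equals the first bit of the variable node.

Let $\operatorname{viol}(u)$ count the violated constraints whose nodes are all active.

Suppose that the formula is rigid, and let $y^\star$ encode its satisfying assignment. For a fully active $u$, read an assignment from the first bits of the variable nodes. Each clause that it violates forces a distinct violated constraint. Every variable occurs in some clause, so rigidity shows that at most $(k/\alpha)\operatorname{viol}(u)$ variables are wrong. Every node with $u_i\ne y^\star_i$ is a wrong variable, is a clause containing one, or belongs to a violated constraint. Thus, for a constant $c_1$,

$$D_{\mathrm H}(y^\star,u)\le c_1\operatorname{viol}(u).\tag{12}$$

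*The model.* Let $\operatorname{cut}(u)$ count the edges of $G_0$ between active and off nodes. Put $c_2=(1+1/\mu+c_1(k+1))/c_0$ and

$$h(x,u)=\frac1\mu\sum_{i\text{ active}}x_i-c_1\operatorname{viol}(u)-c_2\operatorname{cut}(u).$$

The degrees, the number of labels and the potentials are bounded by constants. Set $Y=y^\star$ if $\sum_iX_i>0$, and let $Y$ be all off otherwise.

We claim that whenever $|\sum_iX_i|\ge\mu n$,

$$h(X,Y)-h(X,u)\ge D_{\mathrm H}(Y,u)\quad\text{for all }u.\tag{13}$$

First suppose that $u$ is fully active or all off. If its mode differs from that of $Y$, the left side is at least $n$. If the modes agree, then either $u=Y$ or Equation 12 applies.

For general $u$, switch the $t$ nodes in the minority mode to the majority mode. This removes at least $c_0t$ cut edges, creates at most $(k+1)t$ violations, and lowers the first term of $h$ by at most $t/\mu$. The score therefore rises by at least $t$, and the triangle inequality proves Equation 13. It follows that $\overline L_{\mathrm r}(h)=o(1)$.

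*The reduction.* Suppose that the family is tractable, and take $\epsilon=\alpha/(20k(k+1))$. Sample $X'$ and $X$, and run the algorithm with all training labels off. Read an assignment from its output, treating off as 0. Accept if the assignment violates less than an $\alpha$ fraction of the clauses. An unsatisfiable input is never accepted.

Suppose that the formula is rigid and that $G_0$ satisfies Fact 2. By symmetry, the event $\sum_iX'_i\le0<\sum_iX_i$ has probability at least $1/5$ for large $n$. On this event, the supplied training labels are correct and $Y=y^\star$. The conditional risk is at most $5\epsilon$. With probability at least $1/10$, less the sampling error, the output is therefore within $10\epsilon n$ of $y^\star$.

Such an output violates at most $10\epsilon kn$ clauses. There are at least $n/(k+1)$ clauses, so it is accepted. Repeating the reduction polynomially many times puts SAT in RP. ∎

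If we delete the off label and use $h=-c_1\operatorname{viol}$ with constant observations and $Y=y^\star$, Equation 12 gives zero ramp risk. The same acceptance test shows that prediction without a labeled example is hard. This last statement is essentially Fact 1 itself.

### C.2 Proofs of Examples 2 to 4

*Example 2.* Take the path $0,1,\dots,\beta$ with labels $\pm1$. Let $X_0$ be a uniform sign, let the other observations be constant, and set $Y=(1,X_0,\dots,X_0)$. Use the $\beta$-stable score

$$h(x,u)=\tfrac12u_0+\tfrac\beta2x_0u_1+\beta\sum_{i=1}^{\beta-1}u_iu_{i+1}.$$

An error at node 0 costs 1, and any nonempty set of errors among the other nodes costs at least $\beta$. The ramp risk is therefore zero. A $(\beta-1)$-local rule cannot see $X_0$ from node $\beta$, so it errs there with probability $1/2$. ∎

*Example 3.* Put $k=\beta-1$. Take a binary tree of depth $k$, and attach a path of $\ell=\lceil2^{k/4}\rceil$ nodes to its root. The leaves observe independent uniform signs with sum $T$, and all other observations are constant.

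In the true labeling, a leaf holds its sign, an internal node holds the sums of its two subtrees, and a path node holds $\mathbb 1\{T\ge0\}$. Enforce valid labels and consistency along edges with penalties of $n$. Charge $k+1$ for each leaf that disagrees with its observation. This model is $\beta$-stable.

A consistent labeling with $s\ge1$ wrong leaves has deficit $(k+1)s$ and at most $ks+1$ wrong tree labels. Its path labels can be wrong only if $2s\ge|T|$. Hence

$$n\overline L_{\mathrm r}(h)\le\mathbb E\big(\ell+1-|T|/2\big)_+=O(\ell^22^{-k/2})=O(1).$$

On the other hand, $\ell-1$ path nodes are farther than $\beta$ from every leaf. A $\beta$-local rule errs at each of them with probability at least $1/4$. ∎

*Example 4.* Take the non-bipartite $6$-regular Ramanujan graphs of Lubotzky et al. (1988). Their girth tends to infinity, and their least eigenvalue is at least $-2\sqrt5$. Let $Y$ be uniform on $\mathbb Z_3^n$, and let node $i$ observe $X_{i,k}=Y_i+Y_k$ for each neighbor $k$. The score

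$$h(x,u)=-2\sum_i\sum_{k\sim i}\mathbb 1\{x_{i,k}\ne u_i+u_k\}$$

is $12$-stable. Represent $u-Y$ by $e\in\{0,\pm1\}^n$. An edge is violated exactly when the integer $e_i+e_k$ is nonzero, and it then costs 4. Hence

$$h(X,Y)-h(X,u)\ge\sum_{\{i,k\}\in\mathcal E}(e_i+e_k)^2\ge(6-2\sqrt5)\|e\|_2^2\ge D_{\mathrm H}(Y,u),$$

so the ramp risk is zero.

The pair $Z_i=(X_i,Y_i)$ carries the same information as $Y_{B_1(i)}$. Given $Z_1,\dots,Z_{i-1}$, changing $Z_i$ therefore leaves the joint law of the variables outside $B_2(i)$ unchanged. Let the $i$th permutation of the filtration list $1,\dots,i$, then the remaining nodes of $B_2(i)$, and then the rest. Each row of $\boldsymbol\Gamma^{\boldsymbol\pi}$ then sums to at most $b_2\le37$.

Finally, suppose that the girth exceeds $2R+3$. Adding $(-1)^{\operatorname{dist}(i,j)}$ to $Y_i$ for every $i\in B_{R+1}(j)$ preserves both the law of $Y$ and the value of $X_{B_R(j)}$, while shifting $Y_j$ by one. So $Y_j$ is uniform given $X_{B_R(j)}$. ∎
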